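# Next-Event Prediction Without Customer Identities: Translating Pooled Event Tables to Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence models trained on event tables can be benchmarked against an oracle that knows the underlying queueing system. For Markovian systems this oracle is elementary. When service times are general and the table does not say which customer finished, it is a ratio of permanents whose size grows with the entire history. We show that at a large station this oracle is asymptotically linear in the recorded events. A linear filter has vanishing total excess log loss over a window containing a diverging number of events, and the simulator it drives matches the true table in total variation. Service starts may react to earlier completions, as they do under finite capacity, routing loops, or admission control. Only a fluid limit and a first-moment bound are required of them. In steady operation the filter is the same in every such system: its kernel is the renewal density of the ladder heights of a random walk whose steps are differences of service times. We also obtain a Kolmogorov–Szegő-type formula for the optimal loss and the cost of truncating the filter's context.

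**Keywords:** Event tables, Autoregressive sequence models, Many-server queues, Nonlinear filtering, Wiener–Hopf factorization

## 1. Introduction

Mittal et al. (2025) build queueing simulators by training a sequence model to predict the next row of an event table. For Markovian queues, they compare the model's test loss with the optimal loss of an oracle. For other queues they compare distributions of performance measures, and no optimal loss is computed.

Their call center example shows where the difficulty lies. Its voice response unit has a thousand parallel servers, an empirical service distribution, and a single event type for all completions. We call such a station *pooled*. Its table reveals how many customers are in service, but not how long they have been there. An oracle must average over all ways of matching past completions to past service starts.

We ask what this oracle computes and what loss it attains. For a large pool, both questions have explicit answers.

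**A linear oracle.** The optimal completion intensity can be replaced by a sum over past events of a function of event type and time. The excess loss, accumulated over the whole prediction window, tends to zero (Theorem 1). The comparison is with all predictors, of any architecture or size.

**A universal filter and loss.** In steady operation the filter depends only on the service density $g$. It weights the number in service by the reciprocal of the *standard deviation* of the service time. Compared with the mean-field predictor, which convolves past starts with $g$, the oracle gains
$$
\kappa_G=\frac1{4\pi}\int_{\mathbb R}\Big(-\log\big(1-|\hat g(\omega)|^2\big)-|\hat g(\omega)|^2\Big)d\omega \tag{1}
$$
nats per unit time in the limit, whatever network surrounds the pool.

**Consequences for simulation.** The linear simulator is asymptotically exact in total variation (Corollary 1). We determine the optimal loss of the pooled $M/G/\infty$ queue (Corollary 2). We also show that the best filters with memory $L$ lose about $1/(2L)$ nats per unit time, while adding the current occupancy makes the loss exponentially small (Proposition 2).

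Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 constructs the filter, Section 5 states the main results, and Section 6 treats context length. Section 7 concludes. All proofs are in the appendix.

We write $\hat f(\omega)=\int e^{i\omega s}f(s)ds$, use $*$ for convolution, and write $\nu(u)=\int u\,d\nu$. The scale parameter $\lambda$ tends to infinity along a sequence. Constants $c,C$ do not depend on $\lambda$.

## 2. Related Work

Inference from unmatched arrivals and departures goes back to Brown (1970); see Goldenshluger (2018). That literature estimates the service distribution. The queue inference engine of Larson (1990) reconstructs hidden queue lengths from transaction records. Our question is the best prediction available when the model is known.

Gaussian limits for many-server queues with general service are well developed (Reed 2009, Kaspi and Ramanan 2013). They suggest a linear filter but do not establish its optimality, since conditional expectations need not converge under weak convergence (Goggin 1994). The obstruction is real here. If the service law is continuous but carried by a Lebesgue-null set, an $M/G/\infty$ table almost surely reveals the entire matching, although the usual Gaussian limit holds.

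The closest mathematical result is the first-order expansion of discrete Schrödinger bridges by Harchaoui et al. (2024). They linearize a permanent-weighted average for i.i.d. samples, assuming a square-integrable kernel and a spectral gap. Equation (5) below is the analogue of their linear system. Duan et al. (2026) prove central limit theorems for Gibbs permutations whose costs have a continuous limit. Related matching models are studied by Jiao et al. (2025) and Fan et al. (2026).

Our setting differs in four ways. The start times depend on the completions. Causality forces many matching weights to vanish. In steady operation the history is unbounded and there is no spectral gap. Finally, the quantity being predicted is not square integrable for uniform or histogram service laws.

Several ingredients are borrowed. Deriving approximate mean-field equations from an exact exchange identity is in the spirit of Chatterjee (2007). The passage from vanishing cycle sums to potentials is the cyclical invariance principle of entropic optimal transport (Bernton et al. 2022). The ladder-height factorization is classical (Feller 1971), and logarithmic spectral integrals such as (1) are familiar from Gaussian prediction. Our contribution is to prove that these linear objects describe the exact nonlinear oracle of a queueing system with feedback.

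## 3. Problem Formulation

Consider one pool inside a larger system. If customer classes are recorded, each class at a station counts as a separate pool. The pool opens empty at time $-\tau_\lambda\le0$. Services start at times $x_1\le x_2\le\cdots$ and end at $y_i=x_i+S_i$, where the $S_i$ are i.i.d. with distribution $G$.

Let $B$ and $D$ be the counting measures of starts and completions, and let $Q_t$ be the number in service just before $t$. Let $\mathcal F_t$ be generated by the event table of the whole system strictly before $t$.

**Assumption 1 (Pooling).** There are a random element $\zeta$, independent of $(S_i)$, and measurable maps $-\tau_\lambda\le X_1\le X_2\le\cdots\le\infty$ such that
$$x_i=X_i(\zeta,\{y_1,\dots,y_{i-1}\}).$$
The maps are nonanticipating: $X_i(\zeta,\mathcal D)=X_i(\zeta,\mathcal D')$ whenever the finite sets $\mathcal D,\mathcal D'$ agree on $(-\infty,X_i(\zeta,\mathcal D)]$. The table before $t$ determines $B$ and $D$ before $t$, and is determined by $\zeta$ and $D$ before $t$.

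Here $\zeta$ collects external arrivals, routing decisions, and service times elsewhere. The system may react to when the pool's services end, but not to which service ended.

**Assumption 2 (Service times).** $G$ has a bounded density $g$, lower semicontinuous on $\mathbb R$, and finite variance $\sigma^2$. With $\bar G=1-G$, either $G$ has bounded support or $\int g^2/\bar G<\infty$.

This covers phase-type, lognormal, and uniform laws, and histograms with or without empty bins. Write $h=g/\bar G$ for the hazard rate, with $0/0=0$. Fix a prediction window $[t_0,t_1]$.

**Assumption 3 (Fluid limit).** For a measure $\beta(dx)=b(x)dx$ on $(-\infty,t_1]$, we have $\mathbb EB\le C\lambda\beta$ as measures, and $B(I)/\lambda\to\beta(I)$ in $L^1$ for each bounded interval $I$. One of the following holds.

- *Transient regime:* $b=0$ on $(-\infty,0]$, $b$ is bounded above and away from zero on $(0,t_1]$, and $G(t_0)>0$.
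- *Steady regime:* $b\equiv1$, and $\tau_\lambda\to\infty$ at an arbitrary speed.

We call the starts *concentrated* if $\mathbb P(|B(I)/\lambda-\beta(I)|>\varepsilon)$ decays faster than every power of $\lambda$, for each such $I$ and each $\varepsilon>0$. Poisson starts are concentrated. For $M_t/G/n$ queues with continuous hazard rate, the fluid limit is supplied by Kaspi and Ramanan (2011). The mean bound on a finite horizon then follows from the renewal inequality $\mathbb EB\le\mathbb EA+g*\mathbb EB$, where $A$ counts arrivals.

The log loss of a table is a sum over event types. If a model assigns intensity $q_t$ to the pool's completions, their contribution is $\int q_t\,dt-\int\log q_t\,D(dt)$. Let $\rho_t$ be the true intensity given the table. The expected excess over the optimal loss is $\mathbb ER(q)$, where
$$
R(q)=\int_{t_0}^{t_1}\Delta(\rho_t,q_t)\,dt,\qquad \Delta(\rho,q)=\rho\log\frac\rho q-\rho+q\ge0 .
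$$

To describe $\rho_t$, form a square matrix $W$ with one row for each start $x_i<t$. Each completion $y<t$ contributes a column with entries $g(y-x_i)$. There are also $Q_t$ identical columns with entries $\bar G(t-x_i)$. Obtain $W'$ by replacing one of these last columns with $g(t-x_i)$.

**Lemma 1.** *Under Assumptions 1–3, given $\mathcal F_t$, the matching of rows to columns has probability proportional to the product of its entries in $W$. Consequently $\rho_t=0$ if $Q_t=0$, and otherwise*
$$
\rho_t=Q_t\,\frac{\operatorname{per}W'}{\operatorname{per}W}. \tag{2}
$$

## 4. Methodology

### 4.1. Linear filters

The fluid completion rate is $\eta(t)=\int g(t-x)\beta(dx)$. Fix $0<\delta<\frac12\inf_{[t_0,t_1]}\eta$. The mean-field predictor is
$$m_t=\sum_{x_i<t}g(t-x_i).$$
It ignores the fact that a surplus of completions in the past leaves fewer customers to finish now.

To correct for this, take a bounded measurable kernel $v_t(y)$, $y<t$, and put $\bar v_t(x)=\int_x^tg(y-x)v_t(y)dy$. Define
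$$
q^v_t=\max\Big\{\delta\lambda,\ m_t+\sum_{x_i<t}\bar v_t(x_i)-\sum_{y_i<t}v_t(y_i)\Big\}. \tag{3}
$$
The floor keeps the intensity positive. We call $v$ *admissible* if its energy
$$
\mathcal E_t(v)=\int_{-\infty}^t\operatorname{Var}\big(v_t(x+S)1\{x+S<t\}\big)\,\beta(dx),\qquad S\sim G, \tag{4}
$$
is bounded over the window. The optimal kernel will solve
$$
\eta(y)\,r_t(y)=\int g(y-x)\big(g(t-x)+\bar r_t(x)\big)\beta(dx)\qquad\text{for a.e. }y<t. \tag{5}
$$

In the steady regime, we identify a function $v$ on $(0,\infty)$ with the kernel $v(t-y)$ and drop the subscript from $\mathcal E_t$. Consider a random walk with steps distributed as $S-S'$, for independent service times $S,S'$. Let $k$ be the density of its first strictly positive value.

**Proposition 1.** *Under Assumptions 2 and 3, equation (5) has an admissible solution. In the steady regime, one such solution is*
$$r=\sum_{n\ge1}k^{*n}.$$
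*It satisfies $r(z)\to1/\sigma$ as $z\to\infty$. For every bounded $v\in L^2(0,\infty)$,*
$$
\mathcal E(v-r)=\|k-v+k*v\|_2^2,\qquad\text{and}\qquad \tfrac12\|k\|_2^2=\kappa_G. \tag{6}
$$

With $a=g+g*r$, the steady filter is therefore, apart from its floor,
$$
\frac{Q_t}\sigma+\sum_{x_i<t}\Big(a(t-x_i)-\frac1\sigma\Big)-\sum_{y_i<t}\Big(r(t-y_i)-\frac1\sigma\Big). \tag{7}
$$

### 4.2. Example

For exponential service with rate $\nu$, we have $k=g$ and $a=r\equiv\nu$. Thus (7) is the exact Markovian oracle $\nu Q_t$, and $\kappa_G=\nu/4$.

For Erlang-2 service with mean one, the Laplace transform of $k$ is $1-s(s+2\sqrt2)/(s+2)^2$. The filter becomes
$$
\sqrt2\,Q_t-\sqrt2\sum_{x_i<t}e^{-2\sqrt2(t-x_i)}+(3\sqrt2-4)\sum_{y_i<t}e^{-2\sqrt2(t-y_i)},
$$
and $\kappa_G=7/4-\sqrt2$. The occupancy and one exponentially discounted sum replace the permanents in (2).

## 5. Theoretical Insights

Our main result gives the limiting excess loss of every admissible filter relative to the exact oracle.

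**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $r$ be as in Proposition 1. There are events $\mathcal A_\lambda$ with $\mathbb P(\mathcal A_\lambda)\to1$ such that, for every admissible $v$,*
$$
\mathbb E\big[1_{\mathcal A_\lambda}R(q^v)\big]\longrightarrow\int_{t_0}^{t_1}\frac{\mathcal E_t(v-r)}{2\eta(t)}\,dt. \tag{8}
$$
*In particular, $R(q^r)\to0$ in probability. If the starts are concentrated, (8) also holds without the indicator.*

The window contains order $\lambda$ completions, so the excess loss of $q^r$ per event is $o(1/\lambda)$. In the steady regime, taking $v=0$ gives the limit $(t_1-t_0)\kappa_G$ announced in the introduction. No central limit theorem for the starts is assumed, and their fluctuations may be much larger than $\sqrt\lambda$.

The proof avoids estimating permanents. Reassigning a few completions cyclically gives an exact identity between conditional expectations. Its linearization shows that the table says almost nothing about the corresponding fluctuation of the hidden matching. These cyclic fluctuations span everything orthogonal to the observed marginals.

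We next turn to generation. Suppose the table has finitely many event types, each with an intensity, and no simultaneous rows. Let $\mathbb P_\lambda$ be its law up to $t_1$. Define $\widehat P_\lambda$ by drawing the history before $t_0$ from the true law and then continuing autoregressively, with $q^r$ in place of $\rho$ at each of a fixed finite collection of pools. All other intensities and routing probabilities are unchanged, and may be defined arbitrarily on impossible histories.

**Corollary 1.** *If each of these pools satisfies Assumptions 1–3, then $\|\widehat P_\lambda-\mathbb P_\lambda\|_{\rm TV}\to0$.*

Thus no test based on the exact timestamps can asymptotically distinguish the linear simulator from the queueing network. In particular, it produces a valid table with probability tending to one.

For an infinite-server station we can evaluate the optimal loss itself.

**Corollary 2.** *Consider the pooled $M/G/\infty$ queue with arrival rate $\lambda$, with $G$ satisfying Assumption 2 and $\tau_\lambda\ge\lambda$. Its optimal expected log loss per unit time on the window is*
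$$
2\lambda(1-\log\lambda)-I_G+o(1),\qquad I_G=-\frac1{4\pi}\int_{\mathbb R}\log\big(1-|\hat g(\omega)|^2\big)d\omega .
$$

The first term is, up to $o(1)$, the loss of a model that treats arrivals and departures as independent Poisson streams. Complete knowledge of the queue improves on it by only about $I_G/(2\lambda)$ per event. At unit mean, $I_G=1/2$ for exponential service and $I_G=2-\sqrt2$ for Erlang-2 service. At an offered load of 100, both leading terms are below $0.003$ nats per event. For a large pool, closeness to the optimal loss should therefore be judged per unit of time.

## 6. Context Requirements

Because $r$ does not decay, the optimal filter never forgets an event. The next result prices forgetting. By Theorem 1, the limiting excess loss per unit time of a steady filter is $\frac12\mathcal E(v-r)$.

**Proposition 2.** *In the steady regime, suppose $G$ satisfies Assumption 2 and is supported in $[0,s_*]$.*

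1. *Every bounded $v$ that vanishes beyond lag $L$ has $\mathcal E(v-r)\ge1/(L+s_*)$. The kernel $v(z)=r(z)(1-z/L)^+$ attains $\mathcal E(v-r)=(1+o(1))/L$ as $L\to\infty$.*
2. *Let $v=r$ up to lag $L$ and $v=1/\sigma$ afterwards. Then $q_t^v$ depends only on $Q_t$ and the last $L+s_*$ time units of the table, and $\mathcal E(v-r)\le Ce^{-cL}$.*

The leading cost $1/(2L)$ does not depend on $G$. Mittal et al. (2025) suggest supplying remaining service times as part of the initial state of a non-Markovian system. A pooled table does not contain them. Part 2 shows that, for predicting the pool's completions, the occupancy and a short recent history suffice.

## 7. Conclusion

At a large pooled station, the optimal next-event predictor is asymptotically a linear filter, even under feedback. This gives sequence models a computable benchmark in a non-Markovian setting.

The results have limits. They give no convergence rate in $\lambda$ and do not address lightly loaded pools. The lower bound in Proposition 2 concerns filters of the form (3). A quantitative version of Theorem 1 would show at what load the benchmark becomes accurate.

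---

# Appendix

For fixed $t$, set $Y_i=y_i$ if $y_i<t$, and $Y_i=\dagger$ otherwise. Let $\ell$ be Lebesgue measure on $(-\infty,t)$ plus a unit mass at $\dagger$. For $x<t$, define
$$
w(x,y)=g(y-x)\quad(y<t),\qquad w(x,\dagger)=\bar G(t-x),
$$
and put $w(x,\cdot)=0$ for $x\ge t$. For $x<t$, $w(x,\cdot)$ is a probability density with respect to $\ell$. Lower semicontinuity gives $g=0$ on $(-\infty,0]$ and wherever $\bar G=0$.

## A. Proofs for Sections 3 and 4

### A.1. Proof of Lemma 1

Condition on $\zeta$. For a vector $(Y_1,\dots,Y_n)$, put
$$x_i'=X_i(\zeta,\{Y_1,\dots,Y_{i-1}\}),\qquad x_i''=X_i(\zeta,\{Y_1,\dots,Y_n\}),$$
omitting $\dagger$ from both sets. Reveal the service times in order. By nonanticipation, on the event of exactly $n$ starts before $t$, the vector has $\ell^{\otimes n}$-density
$$1\{x'_{n+1}\ge t\}\prod_{i\le n}w(x_i',Y_i).$$

We claim that $x'$ can be replaced by $x''$. Clearly $x'_{n+1}=x''_{n+1}$. If $\prod w(x_i'',Y_i)>0$, each $Y_j\ne\dagger$ with $j\ge i$ satisfies $Y_j>x_j''\ge x_i''$, so nonanticipation gives $x_i'=x_i''$. If $\prod w(x_i',Y_i)>0$, then $x'_{i+1}\ge X_i(\zeta,\{Y_1,\dots,Y_i\})=x'_i$, and the same argument applies to $x'$. This proves the claim.

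Each $x_i''$ is symmetric in the $Y_j$. Given $\zeta$ and the unordered values, their arrangement therefore has probability proportional to $\prod w(x_i,Y_i)$. This law depends only on $B$ and $D$ before $t$, so it is also the law given $\mathcal F_t$. We assign the identical $\dagger$ columns uniformly.

When $\zeta$ and the past matching are observed, completions have intensity
$$H_t=\sum_{x_i<t}h(t-x_i)1\{Y_i=\dagger\}.$$
The intensity in the smaller filtration is the predictable version of $\mathbb E[H_t\mid\mathcal F_t]$ (Brémaud 1981, Chapter II). Since $h\bar G=g$, each $\dagger$ column contributes $\operatorname{per}W'/\operatorname{per}W$. ∎

### A.2. Proof of Proposition 1

Let $p(y,y')=\eta(y)^{-1}\int g(y-x)g(y'-x)\beta(dx)$, with $p(y,\cdot)=0$ if $\eta(y)=0$. This is a sub-Markov transition density bounded by $\|g\|_\infty$. Equation (5) follows from
$$
r_t(y)=p(y,t)+\int_{-\infty}^tp(y,y')r_t(y')dy'. \tag{9}
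$$

**Transient regime.** Let $b_-\le b\le b_+$ on $(0,t_1]$. Choose $s_1<s_2$ with $G(s_1)>0$ and $\bar G(s_2)>0$. The chain with density $p$ stays positive. Unless killed, it moves up by at least $s_2-s_1$ with probability at least $(b_-/b_+)G(s_1)\bar G(s_2)$. Its exit time from $(0,t)$ thus has mean bounded uniformly in the starting point and in $t\le t_1$. The Neumann series for (9) is bounded by $\|g\|_\infty$ times this mean. Its sum is admissible because $\beta$ is finite.

**Steady regime.** Now $p(y,y')=f(y'-y)$, where $f$ is the continuous symmetric density of $S-S'$. Note that $f(z)\le\|g\|_\infty\bar G(|z|)$. Let $U=\delta_0+r(z)dz$. We use three facts about this symmetric walk (Feller 1971, Sections XII.2, XVIII.3 and XVIII.5):

- $U$ is the expected occupation measure of the walk before it first becomes negative.
- $1-|\hat g|^2=|1-\hat k|^2$.
- $\int sk(s)ds=(\operatorname{Var}(S-S')/2)^{1/2}=\sigma$.

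Decomposing at the last step in the first fact gives $r=f+f*r$ a.e. on $(0,\infty)$, which is (9). By symmetry it also gives $k(z)=\int f(z+s)U(ds)$ for $z>0$.

Unit intervals have uniformly bounded $U$-mass. Hence $k$ is continuous on $(0,\infty)$ and $k(z)\le C\sum_{j\ge0}\bar G(z+j)$. This majorant is bounded, nonincreasing, and integrable because $\mathbb ES^2<\infty$. It follows that $r=U*k$ is bounded. The key renewal theorem gives $r(z)\to1/\sigma$.

**Energy.** For $v\in L^2(0,\infty)$, Plancherel's identity and the factorization yield
$$\mathcal E(v)=\|v\|_2^2-\|g*v\|_2^2=\|v-k*v\|_2^2.$$
For $0<\theta<1$, put $r_\theta=\sum_{n\ge1}\theta^nk^{*n}\in L^2$. The transform of $r_\theta-k*r_\theta$ is $\theta\hat k(1-\hat k)/(1-\theta\hat k)$. It is bounded by $2|\hat k|$ and tends to $\hat k$ a.e. as $\theta\uparrow1$. Thus $r_\theta-k*r_\theta\to k$ in $L^2$.

The centered functions $r_\theta(z-s)-(g*r_\theta)(z)$ are therefore Cauchy in $L^2(dz\,G(ds))$. They converge pointwise to the centered function of $r$. This proves admissibility and the first identity in (6).

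For the second identity, the factorization gives, for $\omega\neq0$,
$$
-\log(1-|\hat g|^2)-|\hat g|^2=|\hat k|^2+2\operatorname{Re}\sum_{n\ge2}\frac{\hat k^n}{n}.
$$
The series can be integrated termwise, since $\hat k\in L^2$ and $1-|\hat k(\omega)|\ge c\min(\omega^2,1)$. For $n\ge2$, the function $k^{*n}$ is continuous and vanishes on the negative axis. Hence $\int\hat k^n=2\pi k^{*n}(0)=0$, and $\kappa_G=\frac12\|k\|_2^2$. ∎

## B. Proofs for Section 5

Fix $t$ in the window, and let $\pi(dx,dy)=w(x,y)\beta(dx)\ell(dy)$. For a function $f(x,y)$, write
$$
\bar f(x)=\int f(x,y)w(x,y)\ell(dy),\qquad Z(f)=\sum_{x_i<t}\big(f(x_i,Y_i)-\bar f(x_i)\big).
$$
A kernel $v$ is regarded as the function $v_t(y)$, with value $0$ at $\dagger$. Then $Z(v)$ is $\mathcal F_t$-measurable, and $\mathcal E_t(v)=\|v-\bar v\|_{L^2(\pi)}^2$.

Put $\varphi(x,y)=h(t-x)1\{y=\dagger\}$, so that $\bar\varphi(x)=g(t-x)$. With $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$,
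$$
\rho_t=m_t+\mathbb E_tZ(\varphi),\qquad q_t^v=\max\{\delta\lambda,\ m_t-Z(v)\}. \tag{10}
$$

### B.1. Moment bounds

Approximation by step functions in Assumption 3 shows that $B(u)/\lambda\to\beta(u)$ in $L^1$ for every $u\in L^1(\beta)$.

**Lemma 2.**

(a) *For $1<p\le2$, $\mathbb E|Z(f)|^p\le C\lambda\|f\|_{L^p(\pi)}^p$.*

(b) *If $f$ is bounded and vanishes for $x$ outside a bounded set $I$, then $\|1\{B(I)\le M\lambda\}Z(f)\|_p\le C_p\|f\|_\infty\sqrt{M\lambda}$ for all $p<\infty$.*

(c) *If $f\in L^2(\pi)$, then $Z(f)^2/\lambda$ is uniformly integrable, and its mean tends to $\|f-\bar f\|_{L^2(\pi)}^2$.*

*Proof.* The summands of $Z(f)$ are martingale differences for the filtration generated by $\zeta,S_1,\dots,S_i$. Burkholder's inequality, subadditivity of $s^{p/2}$, and $\mathbb EB\le C\lambda\beta$ give (a).

For (b), let $Z'$ retain only the first $\lfloor M\lambda\rfloor$ starts in $I$. This selection is predictable, and $Z'$ has quadratic variation at most $4\|f\|_\infty^2M\lambda$. Apply Burkholder's inequality, and note that $Z'=Z(f)$ when $B(I)\le M\lambda$.

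For (c), orthogonality gives $\mathbb EZ(f)^2=\mathbb EB(\overline{f^2}-\bar f^2)$, which yields the limit. If $f$ is as in (b) and $M>\beta(I)$, then $Z'/\sqrt\lambda$ is bounded in $L^4$, while
$$\mathbb E(Z(f)-Z')^2\le C\,\mathbb E\big(B(I)-\lfloor M\lambda\rfloor\big)^+=o(\lambda).$$
This proves uniform integrability for such $f$. They are dense in $L^2(\pi)$, so (a) gives the general case. ∎

### B.2. The switching identity

A *row set* is a bounded Borel set $I\subset(-\infty,t)$ with $\beta(I)>0$. A *column set* $J$ is either $\{\dagger\}$ or a bounded Borel subset of $(-\infty,t)$ of positive length. For bounded $u\ge0$ with $w>0$ on $\{u>0\}\times J$, put
$$
f[u,J](x,y)=\frac{u(x)1_J(y)}{\ell(J)\,w(x,y)},
$$
with value zero when the numerator vanishes. Its conditional mean given $x$ is $u(x)$.

**Lemma 3.** *Let $J_1,\dots,J_n$ be column sets and $J_{n+1}=J_1$. If $w>0$ on $\{u_j>0\}\times(J_j\cup J_{j+1})$ for each $j$, then*
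$$
\mathbb E_t\sum^{\neq}\prod_{j=1}^nf[u_j,J_j](x_{i_j},Y_{i_j})=\mathbb E_t\sum^{\neq}\prod_{j=1}^nf[u_j,J_{j+1}](x_{i_j},Y_{i_j}),
$$
*where the sums run over distinct indices $i_1,\dots,i_n$.*

*Proof.* Expand the left side using Lemma 1. The factors $1/w$ cancel the entries of $W$ in the selected rows, leaving
$$
\frac1{\operatorname{per}W\prod_j\ell(J_j)}\ \sum^{\ne}_{i_1,\dots,i_n}\prod_ju_j(x_{i_j})\sum^{\ne}_{c_1,\dots,c_n}\operatorname{per}W^{i,c}.
$$
Here column $c_j$ has its value in $J_j$, and $W^{i,c}$ omits the selected rows and columns. This minor depends only on the set of deleted columns. The expression is therefore unchanged by a cyclic shift of the $J_j$. ∎

Call $I\times J$ a *tile* if $\inf_{I\times J}w>0$. Whenever all $I_j\times J_j$ and $I_j\times J_{j+1}$ are tiles, call
$$
\psi=\sum_{j=1}^n\frac{f[1_{I_j},J_j]-f[1_{I_j},J_{j+1}]}{\beta(I_j)}
$$
a *cycle function*. The sets may overlap.

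**Lemma 4.** *For every cycle function, $\|\mathbb E_tZ(\psi)\|_2=o(\sqrt\lambda)$.*

*Proof.* Write $B_j=B(I_j)$, $Z_j=Z(f[1_{I_j},J_j])$, and $Z_j'=Z(f[1_{I_j},J_{j+1}])$. For $\varepsilon\le1/2$, let $\Gamma\in\mathcal F_t$ be the event that $|B_j/(\lambda\beta(I_j))-1|\le\varepsilon$ for all $j$. Its probability tends to one.

On $\Gamma$, adding tuples with a repeated index changes the sums in Lemma 3 by $O(\lambda^{n-1})$. Dividing by $\prod_jB_j$ gives
$$
\Big|\mathbb E_t\Big[\prod_j(1+Z_j/B_j)-\prod_j(1+Z_j'/B_j)\Big]\Big|\le C/\lambda .
$$
The ratios $Z_j/B_j$ and $Z_j'/B_j$ are bounded by a constant. Expanding the products therefore gives, on $\Gamma$,
$$
\Big|\sum_j\frac\lambda{B_j}\mathbb E_t[Z_j-Z_j']\Big|\le C+\frac C\lambda\sum_j\mathbb E_t\big[Z_j^2+Z_j'^2\big].
$$
Since $|\lambda/B_j-1/\beta(I_j)|\le C\varepsilon$, Lemma 2(a) implies
$$\mathbb E\big[1_\Gamma|\mathbb E_tZ(\psi)|\big]\le C+C\varepsilon\sqrt\lambda,$$
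with $C$ independent of $\varepsilon$. Hence $\mathbb E_tZ(\psi)/\sqrt\lambda\to0$ in probability. Its square is uniformly integrable by Lemma 2(c) and Jensen's inequality. ∎

### B.3. Cycles span the hidden fluctuations

Call $\psi$ *balanced* if $\bar\psi=0$ $\beta$-a.e. and $\int\psi(x,y)g(y-x)\beta(dx)=0$ for a.e. $y<t$.

**Lemma 5.** *Every balanced $\psi\in L^2(\pi)$ lies in the closed span of the cycle functions. Consequently $\|\mathbb E_tZ(\psi)\|_2=o(\sqrt\lambda)$.*

*Proof.* The second claim follows from the first by Lemmas 2(a) and 4. For the first, let $f\in L^2(\pi)$ be orthogonal to all cycle functions. We show that $f\perp\psi$.

**Step 1: $f$ is additive.** For a tile, let $F(I,J)$ be the $\beta\otimes\ell$-average of $f$ over $I\times J$. Consider the bipartite graph on row sets and column sets whose edges are the tiles. Orthogonality says that the alternating sum of $F$ vanishes along every closed walk. Choosing a root in each component, we obtain numbers $\Phi(I)$ and $\Psi(J)$ with $F(I,J)=\Phi(I)-\Psi(J)$ on every edge.

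For a tile $I\times J$, consider the function
$$x\mapsto \Psi(J)+\ell(J)^{-1}\int_Jf(x,y)\ell(dy),\qquad x\in I.$$
Its average over any row set $I'\subset I$ is $\Phi(I')$, because $I'\times J$ is also a tile. Any two such functions thus agree a.e. on their common domain.

By lower semicontinuity, countably many tiles cover $\pi$-almost every point. Patching over this cover gives a measurable $u(x)$ with averages $\Phi$, and likewise a measurable $v(y)$ with averages $\Psi$. On each tile of the cover, $f-u+v$ integrates to zero over every measurable rectangle. Hence $f(x,y)=u(x)-v(y)$ $\pi$-a.e. Subtracting a common constant, assume $v(\dagger)=0$.

**Step 2: Truncation.** The functions $u,v$ need not be separately square integrable. Let $u_M,v_M$ be their truncations to $[-M,M]$, and put $f_M=u_M-v_M$. Then $|f_M|\le|f|$ and $f_M\to f$ in $L^2(\pi)$.

Let $\chi(s)=(1-(t-s)/L)^+$ for $s<t$, and let $\chi=1$ on $[t,\infty)$ and at $\dagger$. Both $\chi(x)u_M(x)$ and $\chi(y)v_M(y)$ belong to $L^2(\pi)$. Both are orthogonal to $\psi$, since $\psi$ is balanced and $v_M(\dagger)=0$. Their difference equals
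$$\chi(x)f_M(x,y)+\big(\chi(x)-\chi(y)\big)v_M(y).$$
As $L\to\infty$, the first term tends to $f_M$ in $L^2(\pi)$. For the second, note that $x\mapsto\chi(x+s)-\chi(x)$ takes values in $[0,\min(1,s/L)]$ and has integral $s$. The squared norm of that term is therefore at most
$$M^2\|b\|_\infty\,\mathbb E\big[S\min(1,S/L)\big]\to0.$$
Thus $f_M\perp\psi$, and so $f\perp\psi$. ∎

### B.4. Linearizing the oracle

Put $\psi=(\varphi-\bar\varphi)+(r-\bar r)$. Equation (5) says exactly that $\psi$ is balanced, and (10) gives
$$
\rho_t=m_t-Z(r)+\mathbb E_tZ(\psi). \tag{11}
$$
When $G$ has bounded support, $\varphi$ may fail to lie in $L^2(\pi)$. It always lies in $L^{5/3}(\pi)$, since
$$
\int h^{5/3}\bar G\le\|g\|_\infty^{2/3}\int g\,\bar G^{-2/3}=3\|g\|_\infty^{2/3}. \tag{12}
$$

**Lemma 6.** *There are events $\mathcal A_\lambda$ with probability tending to one on which, for each $t$ in the window, $m_t\ge2\delta\lambda$ and $\mathbb E_tZ(\psi)=e_t+e_t'$. Here*
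$$
\|e_t\|_2=o(\sqrt\lambda)\ \text{ for each }t,\qquad\sup_t\|e_t\|_2\le C\sqrt\lambda,\qquad\sup_t\|e_t'\|_{3/2}\le C\lambda^{1/10}.
$$
*If the starts are concentrated, $\mathbb P(\mathcal A_\lambda^c)$ decays faster than every power of $\lambda$.*

*Proof.* If $\int g^2/\bar G<\infty$, then $\|\psi\|_{L^2(\pi)}$ is bounded in $t$. Lemmas 2(a) and 5 give the decomposition with $e'_t=0$.

Otherwise let $s_*<\infty$ be the right endpoint of the support. Choose $[s_0,s_0+3\varepsilon]\subset(0,s_*)$ on which $g\ge c>0$. In the transient regime with $t<s_*-\varepsilon$, the function $\varphi$ is uniformly bounded $\pi$-a.e., and the previous argument applies. For all other $t$, set $z=t-s_*$ and
$$
I=(z,z+\varepsilon],\qquad I'=(z+\varepsilon,z+2\varepsilon),\qquad J=(z+s_0+2\varepsilon,\ z+s_0+3\varepsilon).
$$
Then $\beta(I')\ge c$, and $w\ge c$ on $(I\cup I')\times J$ and on $I'\times\{\dagger\}$, uniformly in $t$.

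With $u(x)=g(t-x)1_I(x)$ and $\gamma=\beta(u)/\beta(I')$, define
$$
f_1=f[u,\{\dagger\}],\quad f_2=f[u,J],\quad f_3=f[1_{I'},J],\quad f_4=f[1_{I'},\{\dagger\}],
$$
and $\psi_0=f_1-f_2+\gamma(f_3-f_4)$. The function $\psi_0$ is balanced, and $f_1=\varphi1_I$ contains the unbounded part of $\varphi$. Thus $\psi-\psi_0$ is balanced and bounded in $L^2(\pi)$ uniformly in $t$. By Lemmas 2(a) and 5, its contribution can be placed in $e_t$.

It remains to treat $\psi_0$. Write $Z_j=Z(f_j)$. Since $I$ and $I'$ are disjoint, Lemma 3 with $n=2$ reads
$$
\mathbb E_t\big[(B(u)+Z_1)(B(I')+Z_3)\big]=\mathbb E_t\big[(B(u)+Z_2)(B(I')+Z_4)\big].
$$
Let $\Gamma_t=\{B(I')\ge c\lambda,\ B(I\cup I')\le C\lambda\}\in\mathcal F_t$, with $c$ small and $C$ large. On $\Gamma_t$, rearranging gives
$$
\mathbb E_tZ(\psi_0)=\Big(\gamma-\frac{B(u)}{B(I')}\Big)\mathbb E_t[Z_3-Z_4]-\frac{\mathbb E_t[Z_1Z_3-Z_2Z_4]}{B(I')}.
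$$

In the first term, the prefactor is bounded on $\Gamma_t$ and tends to zero in probability. By Lemma 2(a) and (c), this term times $1_{\Gamma_t}$ can also be placed in $e_t$.

Let $e'_t$ be the second term times $1_{\Gamma_t}$. By (12) and Lemma 2, $Z_1$ and $Z_2$ are $O(\lambda^{3/5})$ in $L^{5/3}$, while $1_{\Gamma_t}Z_3$ and $1_{\Gamma_t}Z_4$ are $O(\lambda^{1/2})$ in $L^{15}$. Hölder's inequality gives
$$\|e_t'\|_{3/2}\le C\lambda^{3/5+1/2-1}=C\lambda^{1/10}.$$

Finally we define $\mathcal A_\lambda$. By lower semicontinuity, there is a continuous compactly supported $g_0$ with $0\le g_0\le g$ and $\inf_t\int g_0(t-x)\beta(dx)>2\delta$. Partition a sufficiently long bounded interval ending at $t_1$ into finitely many short cells. Let $\mathcal A_\lambda$ be the event that $B/\lambda$ and $\beta$ differ by at most a small fixed tolerance on each cell. If the mesh and tolerance are small enough, this event implies $m_t\ge2\delta\lambda$ for all $t$ in the window, and implies every $\Gamma_t$ used above. Its probability has the stated behavior. ∎

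### B.5. Proof of Theorem 1

Work first on $\mathcal A_\lambda$. Since $m_t\ge2\delta\lambda$, the floor in (10) changes $m_t-Z(v)$ by at most $|Z(v)|1\{|Z(v)|>\delta\lambda\}$. This is $o(\sqrt\lambda)$ in $L^2$, by Lemma 2(c) applied to $v-\bar v$. Absorbing it into $e_t$, we obtain from (11)
$$
\rho_t-q_t^v=V+e_t+e_t',\qquad V=Z(v-r).
$$
The variables $V^2/\lambda$ are uniformly integrable, with means tending to $\mathcal E_t(v-r)$. Also $q_t^v/\lambda\to\eta(t)$ in probability.

We have $\Delta(\rho,q)=q\,\phi((\rho-q)/q)$, where $\phi(s)=(1+s)\log(1+s)-s$. Since $\phi(s)\sim s^2/2$ at zero,
$$
1_{\mathcal A_\lambda}\Delta(\rho_t,q_t^v)-\frac{V^2}{2\lambda\eta(t)}\to0\quad\text{in probability}.
$$
Since $\phi(s)\le C\min(s^2,|s|^{3/2})$ and $q_t^v\ge\delta\lambda$,
$$
1_{\mathcal A_\lambda}\Delta(\rho_t,q_t^v)\le C\Big(\frac{V^2+e_t^2}\lambda+\frac{|e_t'|^{3/2}}{\sqrt\lambda}\Big).
$$
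The last term has mean $O(\lambda^{3/20-1/2})$. The right side is thus uniformly integrable for each $t$, and its mean is bounded uniformly in $t$. Taking expectations and applying dominated convergence in $t$ proves (8).

For the complement of $\mathcal A_\lambda$, (10) gives
$$|\rho_t-q_t^v|\le|\mathbb E_tZ(\varphi)|+|Z(v)|+\delta\lambda,$$
which is $O(\lambda)$ in $L^{5/3}$. By Hölder's inequality,
$$
\mathbb E\big[1_{\mathcal A_\lambda^c}\Delta(\rho_t,q_t^v)\big]\le C\lambda^{-1/2}\,\mathbb E\big[1_{\mathcal A_\lambda^c}|\rho_t-q_t^v|^{3/2}\big]\le C\lambda\,\mathbb P(\mathcal A_\lambda^c)^{1/10}.
$$
This tends to zero uniformly in $t$ when the starts are concentrated. ∎

### B.6. Proof of Corollary 1

We use the Hellinger process argument (Jacod and Shiryaev 2003, Chapters IV–V). Multiplying ratios of next-event densities, the absolutely continuous part of $\widehat P_\lambda$ has $\mathbb P_\lambda$-density
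$$
\Lambda=\prod_{\text{pools}}\exp\Big(\int_{t_0}^{t_1}\log\frac{q^r_t}{\rho_t}\,D(dt)-\int_{t_0}^{t_1}(q^r_t-\rho_t)dt\Big).
$$
The total variation distance is $\mathbb E(1-\Lambda)^+$. It suffices to show that each factor tends to one in probability.

The square root of a factor is $M_{t_1}e^{-K/2}$, where $K=\int_{t_0}^{t_1}(\sqrt{q^r_t}-\sqrt{\rho_t})^2dt$ and $M$ is the stochastic exponential of
$$N=\int_{t_0}^{\cdot}\big(\sqrt{q^r_t/\rho_t}-1\big)1\{\rho_t>0\}\big(D(dt)-\rho_t\,dt\big).$$
Since $(\sqrt q-\sqrt\rho)^2\le\Delta(\rho,q)$, we have $\langle N\rangle_{t_1}\le K\le R(q^r)\to0$ in probability. Stop $M$ when it first exceeds $2$. The stopped process has predictable variation at most $4K$, so Lenglart's inequality gives $\sup_t|M_t-1|\to0$ in probability. ∎

### B.7. Proof of Corollary 2

The starts are Poisson, so they are concentrated and the steady regime applies. We have $\mathbb E\rho_t=\mathbb Em_t=\lambda G(t+\tau_\lambda)=\lambda-O(1/\lambda)$. The model assigning intensity $\lambda$ to both event types therefore has expected loss $2\lambda(1-\log\lambda)+o(1)$ per unit time. Its arrival intensity is exact, so its excess loss is $\mathbb ER(\lambda)$.

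Repeat Section B.5 with $q_t\equiv\lambda$ and $V=(m_t-\mathbb Em_t)-Z(r)$. The two parts of $V$ are uncorrelated, because the service times are independent of all starts. The Poisson integral $m_t-\mathbb Em_t$ has variance $\lambda\|g\|_2^2+o(\lambda)$ and fourth moment $O(\lambda^2)$. Thus $V^2/\lambda$ is uniformly integrable, with mean tending to $\|g\|_2^2+\|k\|_2^2$. The excess loss per unit time tends to $\frac12\|g\|_2^2+\kappa_G$, which equals $I_G$ by Plancherel's identity. ∎

## C. Proof of Proposition 2

The density $k$ is supported in $[0,s_*]$.

**Part 1.** Put $e=k-v+k*v$, so that $\mathcal E(v-r)=\|e\|_2^2$ by (6). This function has integral one and is supported in $[0,L+s_*]$. The Cauchy–Schwarz inequality gives the lower bound.

Now take $v=r\chi$ with $\chi(z)=(1-z/L)^+$. Using $r=k+k*r$,
$$
e(z)=k(z)(1-\chi(z))+\int_0^zk(s)r(z-s)\big(\chi(z-s)-\chi(z)\big)ds.
$$
Hence $|e|\le C/L$ everywhere. For $s_*<z\le L$, we have $Le(z)=\int sk(s)r(z-s)ds$. This does not depend on $L$, and it tends to $\sigma\cdot\sigma^{-1}=1$ as $z\to\infty$. Therefore $L\|e\|_2^2\to1$.

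**Part 2.** Beyond lag $L+s_*$, starts have weight $1/\sigma$ in (3) and completions have weight $-1/\sigma$. These events thus enter only through the occupancy.

For a spread-out interarrival law with an exponential moment, the key renewal theorem holds with an exponential rate for bounded, compactly supported forcing (Asmussen 2003, Section VII.2). Applied to $r=U*k$, this gives $|r(z)-1/\sigma|\le Ce^{-cz}$. Hence $v$ is admissible and
$$
\mathcal E(v-r)\le\|v-r\|_2^2=\int_L^\infty\big(r(z)-1/\sigma\big)^2dz\le Ce^{-cL}.\qquad∎
$$
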